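# The Cost of Finite Convergence When the Primal Gap Function Dominates the Dual One

Claude

*Autonomous unpublished manuscript*

**Abstract:** Liu and Wu proved a finite convergence theorem for variational inequalities in which monotonicity is replaced by the inequality $g\ge G$ between the primal and dual gap functions. We determine how many evaluations of the mapping an exact solution requires in this setting. Let the feasible set $C$ be compact and convex with diameter at most $D$, and let the mapping be $L$-Lipschitz. Suppose that $g+G$ is Gâteaux differentiable at the solutions and has an error bound with constant $\alpha$, and that $g\ge G$ within distance $\rho$ of $C$. For large $\kappa=LD/\alpha$ and unrestricted dimension, the optimal worst-case number of evaluations has order
$$\kappa^2\ln\big(2+\min\{\kappa,\alpha/(L\rho)\}\big).$$
This is $\kappa^2$ when $g\ge G$ on the whole space, and $\kappa^2\ln\kappa$ when it is assumed on $C$ only. The upper bound is attained by a deterministic method. The lower bound holds for all randomized methods, on a known polytope of dimension polynomial in $\kappa$.

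**Key words:** *variational inequality, gap functions, weakly sharp solution, finite convergence, oracle complexity.*

**Mathematics Subject Classification:** *90C33, 90C60, 49J52.*

## 1 Introduction

Let $C\subseteq\mathbb R^n$ be nonempty, compact and convex, and let $F:\mathbb R^n\to\mathbb R^n$ be continuous. The *variational inequality problem* and its *dual problem* have the solution sets
$$C^*=\{x\in C:\langle F(x),c-x\rangle\ge0\ \ \forall c\in C\},\qquad C_*=\{x\in C:\langle F(c),c-x\rangle\ge0\ \ \forall c\in C\}.$$
The first is nonempty by the Hartman–Stampacchia theorem [7] and contains the second by Minty's lemma. They are the zero sets in $C$ of the *primal* and *dual gap functions*
$$g(x)=\max_{c\in C}\langle F(x),x-c\rangle,\qquad G(x)=\max_{c\in C}\langle F(c),x-c\rangle\qquad(x\in\mathbb R^n).$$
All norms are Euclidean. We write $d_A$ for the distance to a set $A$, $\Pi_C$ for the projection onto $C$, and $t_+=\max\{t,0\}$.

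Weak sharp minima were studied by Burke and Ferris [4]. Marcotte and Zhu [13] related weak sharpness of $C^*$ to an error bound for $G$. They also showed that, under weak sharpness, minimizing $\langle F(x),\cdot\rangle$ over $C$ gives an exact solution once $x$ is close enough to $C^*$. Liu and Wu [12, Theorem 4.7] reached this conclusion from an error bound for $g+G$, with no monotonicity assumption other than $g\ge G$ on $\mathbb R^n$. See [11] for a continuation. Their Example 2.2 shows that the subdifferentiability of $g$ at solutions can be lost if $g\ge G$ holds on $C$ only.

That theorem does not say how soon a solution is found. We ask for the best possible bound, and for what the inequality $g\ge G$ contributes at infeasible points. For $L,D,\alpha>0$ and $\rho\in[0,\infty]$, let $\mathcal P(L,D,\alpha,\rho)$ consist of all pairs $(C,F)$, in all dimensions, such that:

- **(A1)** $F$ is $L$-Lipschitz on $\mathbb R^n$ and $\operatorname{diam}C\le D$;
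- **(A2)** $g(x)\ge G(x)$ whenever $d_C(x)\le\rho$;
- **(A3)** $g+G$ is Gâteaux differentiable at every point of $C^*$;
- **(A4)** $\alpha\,d_{C^*}(x)\le(g+G)(x)$ for all $x\in C$.

By (A1), $g+G$ is locally Lipschitz. Proposition 2.1 below shows that $C^*=C_*$ and that $F$ is constant on this set. Thus $\rho=\infty$ gives exactly the problems of [12, Theorem 4.7(ii)] that satisfy (A1). Put
$$\kappa=\frac{LD}{\alpha},\qquad\theta=\min\Big\{\kappa,\frac{\alpha}{L\rho}\Big\},$$
with $\theta=\kappa$ for $\rho=0$ and $\theta=0$ for $\rho=\infty$.

An *algorithm* knows $C,L,D,\alpha,\rho$ and may perform any computation with them. It learns about $F$ only by evaluating it at adaptively chosen points of $\mathbb R^n$, and it must return a point of $C^*$. We prove that, for large $\kappa$, the optimal number of evaluations on $\mathcal P(L,D,\alpha,\rho)$ is $\Theta(\kappa^2\ln(2+\theta))$, with absolute constants.

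Iteration bounds under weak sharpness appear in [1, 9], under monotonicity-type assumptions. Matching upper and lower bounds for sharp convex–concave problems are given in [3]. Without monotonicity, the closest lower bounds we know concern approximate unconstrained minimization, for quasar-convex functions [8] and under a restricted secant inequality [6]. They treat neither exact solution nor the condition $g\ge G$. When $C_*\neq\emptyset$, the method of [2] finds approximate solutions in time polynomial in $n$ and the logarithm of the accuracy, so our bounds are of interest in high dimension.

We borrow three standard tools. They are the extragradient method [10] with its analysis in [14, 16], chains that reveal one hidden coordinate per evaluation [5, 17], and Reed–Solomon codes [15]. The new ingredients are an estimate for averages of *values* of $F$, which uses $g\ge G$ outside $C$, and a chain that satisfies (A1)–(A4) on a fixed polytope.

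Section 2 proves the averaging estimate. Section 3 constructs the hard problems, and Section 4 contains the two complexity bounds.

## 2 Consequences of the Inequality $g\ge G$

In this section $(C,F)\in\mathcal P(L,D,\alpha,\rho)$. The first proposition is a quantitative form of arguments in [12, 13]. It needs (A2) only on $C$.

**Proposition 2.1.** *The set $C^*=C_*$ is compact and convex, and $F$ has a constant value $F^*$ on it. The function $\ell(x)=\langle F^*,x-x^*\rangle$ does not depend on $x^*\in C^*$, and*
$$g(x)\ge G(x)\ge\ell(x)\ge\tfrac\alpha2\,d_{C^*}(x)\qquad(x\in C).\tag{2.1}$$
*If $\|\xi-F^*\|<\alpha/2$, then every minimizer of $\langle\xi,\cdot\rangle$ over $C$ belongs to $C^*$.*

*Proof.* For $x^*\in C^*$ we have $0\le G(x^*)\le g(x^*)=0$. Hence $C^*=C_*$, which is an intersection of $C$ with closed half-spaces.

Let $x^*,y^*\in C^*$, $v\in\mathbb R^n$ and $t>0$. Then
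$$g(x^*+tv)\ge t\langle F(x^*+tv),v\rangle,\qquad G(x^*+tv)\ge\langle F(y^*),x^*+tv-y^*\rangle\ge t\langle F(y^*),v\rangle.$$
Add these, divide by $t$ and let $t\downarrow0$. Since $v$ is arbitrary, $\nabla(g+G)(x^*)=F(x^*)+F(y^*)$. Since $y^*$ is arbitrary, $F$ is constant on $C^*$ and this gradient equals $2F^*$. Every point of $C^*$ minimizes $\langle F^*,\cdot\rangle$ over $C$, so $\ell$ is well defined. Clearly $G\ge\ell$.

Let $x\in C$ have projection $x^*$ onto $C^*$. Applying (A4) at $x^*+t(x-x^*)$, dividing by $t$ and letting $t\downarrow0$ gives $\alpha d_{C^*}(x)\le2\ell(x)$. If this $x$ minimizes $\langle\xi,\cdot\rangle$ over $C$, then
$$0\ge\langle\xi,x-x^*\rangle\ge\big(\tfrac\alpha2-\|\xi-F^*\|\big)\,d_{C^*}(x),$$
which proves the last assertion. □

It therefore suffices to approximate $F^*$. When $\rho>0$, this can be done by averaging.

**Proposition 2.2.** *Let $y_1,\dots,y_t\in C$, and put*
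$$\bar F=\frac1t\sum_{i=1}^tF(y_i),\qquad E=\max_{z\in C^*}\frac1t\sum_{i=1}^t\langle F(y_i),y_i-z\rangle.$$
*If $0<r\le\rho$ and $r<\alpha/(2L)$, then $\|\bar F-F^*\|\le E/r+Lr$.*

*Proof.* Choose $v$ with $\|v\|=r$ and $\langle\bar F-F^*,v\rangle=r\|\bar F-F^*\|$. Apply the Hartman–Stampacchia theorem to the translated mapping $F(\cdot+v)$ on the compact convex set $C^*$. It gives a point $x^*\in C^*$ that minimizes $\langle F(x^*+v),\cdot\rangle$ over $C^*$.

We have $\|F(x^*+v)-F^*\|\le Lr<\alpha/2$. By Proposition 2.1, the minimum of this linear function over $C$ is attained in $C^*$, and hence at $x^*$. Consequently
$$g(x^*+v)=\langle F(x^*+v),v\rangle\le\langle F^*,v\rangle+Lr^2.$$
On the other hand,
$$G(x^*+v)\ge\frac1t\sum_{i=1}^t\langle F(y_i),x^*+v-y_i\rangle\ge\langle\bar F,v\rangle-E.$$
Condition (A2) at $x^*+v$ now gives $r\|\bar F-F^*\|\le E+Lr^2$. □

## 3 A Family of Problems with $g\ge G$

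We construct a polytope with one face for each word $w$ of a code, and mappings $F_w$ whose solution sets are these faces.

Fix integers $1\le m\le k$, and put
$$\varepsilon=2^{-k},\qquad T=\varepsilon^{-2},\qquad N=2mT.$$
Divide $\{1,\dots,N\}$ into consecutive blocks of length $2T$, numbered $\beta=0,\dots,m-1$. Let $\delta_j=2^{-\beta}\varepsilon$ for $j$ in block $\beta$. Then $\delta_1=\varepsilon$ and $\delta_N=2^{1-m}\varepsilon\ge2\varepsilon^2$. Summing geometric series gives
$$\sum_{j\ge i}\delta_j\le\frac{4\delta_i}{\varepsilon^2},\qquad\Big(\sum_{j\ge i}\delta_j^2\Big)^{1/2}\le\frac{2\delta_i}{\varepsilon}.\tag{3.1}$$
In particular, the vector $\delta=(\delta_j)$ has norm at most $2$.

Choose a prime $q$ with $3000mT^3<q\le6000mT^3$. Let $W\subseteq\mathbb F_q^N$ consist of the words in which every block lists the values at $1,\dots,2T$ of some polynomial of degree less than $T$. Polynomial interpolation gives two properties.

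- **(W1)** Two words that differ in a block differ in more than $T$ of its positions.
- **(W2)** In a uniformly random word the blocks are independent, and any $T$ symbols of one block are independent and uniform.

**The feasible set.** Let $e_{j,\sigma}$, for $1\le j\le N$ and $\sigma\in\mathbb F_q$, be the standard basis of $\mathbb R^{Nq}$. For $w\in W$ define an isometry $U_w:\mathbb R^N\to\mathbb R^{Nq}$ and a point $v_w$ by
$$U_w\zeta=\sum_j\zeta_je_{j,w_j},\qquad v_w=3U_w\delta.$$
Let $B_+$ be the nonnegative part of the unit ball of $\mathbb R^{Nq}$, and fix a polytope $K$ with $B_+\subseteq K\subseteq2B_+$. Set
$$C=\big\{(p+35u,\ p):\ p\in\operatorname{conv}\{v_w:w\in W\},\ u\in K\big\}\subseteq\mathbb R^{2Nq}.$$
This polytope does not depend on any particular word. Each $(y,p)\in C$ has $\|p\|\le6$ and $\|y\|\le76$, so $\operatorname{diam}C\le160$.

**The mapping on $C$.** Fix $w\in W$. For $x=(y,p)\in C$, let $y_j$ and $p_j$ denote the coordinates of $y$ and $p$ with index $(j,w_j)$. Then $y_j\ge0$ and $0\le p_j\le3\delta_j$. Define $a,b,f\in\mathbb R^N$, as functions of $x$, by
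$$a_j=\min\{\delta_j,(2\delta_j-y_j)_+\},\qquad b_j=\frac{(2a_j-\delta_j)_+}{\delta_j},$$
$$f_1=a_1,\qquad f_j=\min\{a_j,\ \delta_{j-1}-a_{j-1}\}\quad(j\ge2).$$
Let $\varphi$ be the projection of $f$ onto the ball of radius $\varepsilon$ about $0$. Thus $0\le\varphi_j\le f_j\le a_j\le\delta_j$ and $0\le b_j\le1$. With $\mathbf 1=(1,\dots,1)$, put
$$F_w(x)=-\big(U_w\varphi,\ \varepsilon^2U_w(\mathbf 1-b)\big),\qquad h(x)=\tfrac14\min_j\,(y_j-2\delta_j)_+.\tag{3.2}$$

**The mapping outside $C$.** For $x\notin C$ and $\bar x=\Pi_Cx$, put
$$F_w(x)=F_w(\bar x)+4\Big(1-\frac{h(\bar x)}{\|x-\bar x\|}\Big)_+(x-\bar x).\tag{3.3}$$

In the rest of this section, $F=F_w$ and
$$Z=\{(v_w+35u,v_w):u\in K\},\qquad F^*=-(0,\varepsilon^2U_w\mathbf 1),$$
$$\ell(x)=\langle F^*,x-(v_w,v_w)\rangle=\varepsilon^2\sum_j(3\delta_j-p_j).$$
On $C$ we have $\ell\ge0$. On $Z$ we have $\ell=0$ and $F=F^*$. Hence $Z\subseteq C^*$, and $G\ge\ell$ everywhere.

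We first show that $\varphi$ controls $a$ and $b$.

**Proposition 3.1.** *At every point of $C$,*
$$\varepsilon\|a\|\le5\|\varphi\|,\qquad\varepsilon^2\sum_jb_j\delta_j\le8\|\varphi\|.$$
*If $b\ne0$, then $\|\varphi\|\ge2^{-m}\varepsilon$.*

*Proof.* Suppose $b\neq0$, and let $i$ be the first index with $a_i>\delta_i/2$. For $2\le j\le i$ we have $\delta_{j-1}-a_{j-1}\ge\delta_j/2$. Thus $f_j=a_j$ for $j<i$, and $f_i\ge\delta_i/2$. It follows that
$$\|\varphi\|=\min\{\|f\|,\varepsilon\}\ge\delta_i/2\ge2^{-m}\varepsilon.$$
Since $b_j=0$ for $j<i$, (3.1) gives $\varepsilon^2\sum_jb_j\delta_j\le4\delta_i\le8\|\varphi\|$. It also gives
$$\|a\|\le\|f\|+2\delta_i/\varepsilon\le\|f\|+4\|\varphi\|/\varepsilon.$$
If $b=0$, then $a=f$, so $\|a\|\le\|f\|+4\|\varphi\|/\varepsilon$ in this case too.

When $\|f\|\le\varepsilon$ we have $f=\varphi$, and hence $\varepsilon\|a\|\le5\|\varphi\|$. Otherwise $\varepsilon\|a\|\le2\varepsilon=2\|\varphi\|$. □

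Next we compare the two gap functions on $C$, with a surplus that will be needed outside $C$.

**Proposition 3.2.** *For each $x\in C$ there is $z\in Z$ such that, for all $c\in C$,*
$$\langle F(x),x-z\rangle-\langle F(c),x-c\rangle\ge S^2+4h(x)S,\qquad\text{where }S=\big(\|\varphi(x)\|^2+\|\varphi(c)\|^2\big)^{1/2}.$$

*Proof.* Unprimed quantities refer to $x$, and primed ones to $c$. Take $z=(v_w+35u,v_w)$ with $u=U_w\varphi/\|\varphi\|$, or $u=0$ if $\varphi=0$. Since $\varphi_j>0$ implies $y_j<2\delta_j$, Proposition 3.1 gives
$$\begin{aligned}\langle F(x),x-z\rangle&=\sum_j\varphi_j(3\delta_j-y_j)+35\|\varphi\|+\varepsilon^2\sum_j(1-b_j)(3\delta_j-p_j)\\&\ge35\|\varphi\|+\ell(x)-3\varepsilon^2\sum_jb_j\delta_j\\&\ge\ell(x)+11\|\varphi\|.\end{aligned}\tag{3.4}$$

Next,
$$\langle F(c),x-c\rangle=\sum_j\varphi_j'(y_j'-y_j)+\varepsilon^2\sum_j(1-b_j')(p_j'-p_j).$$
The second term is at most $\ell(x)$, because $p_j'\le3\delta_j$ and $p_j\le3\delta_j$. For the first term, note that $\varphi_j'>0$ implies $y_j'\le2\delta_j-a_j'\le2\delta_j-\varphi_j'$. Moreover,
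$$2\delta_j-y_j\le2a_j-4h.$$
For $h=0$ this follows from $y_j\ge0$ and the definition of $a_j$. For $h>0$ it follows from the definition of $h$. Using $\|\varphi'\|\le\varepsilon$, $\sum_j\varphi_j'\ge\|\varphi'\|$ and Proposition 3.1, we obtain
$$\begin{aligned}\langle F(c),x-c\rangle&\le\ell(x)+\sum_j\varphi_j'(2a_j-4h-\varphi_j')\\&\le\ell(x)+10\|\varphi\|-4h\|\varphi'\|-\|\varphi'\|^2.\end{aligned}\tag{3.5}$$
Subtract (3.5) from (3.4). The claim follows because $\|\varphi\|\ge\|\varphi\|^2$, and because $S=\|\varphi'\|$ whenever $h>0$. □

**Proposition 3.3.** *Let $\rho_1=\infty$, and let $\rho_m=8^{-m}\varepsilon$ for $m\ge2$. Then $(C,F_w)\in\mathcal P(7,160,\varepsilon,\rho_m)$ and $C^*=Z$.*

*Proof.* **(A1).** On $C$, the map $a$ is $1$-Lipschitz, so $f$ and $\varphi$ are $\sqrt2$-Lipschitz. The map $\varepsilon^2b$ is $1$-Lipschitz because $\delta_j\ge2\varepsilon^2$. Hence $F$ is $2$-Lipschitz on $C$.

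The vector $(1-h/\|\nu\|)_+\nu$ is $\nu$ minus its projection onto the ball of radius $h$. It is $1$-Lipschitz in $\nu$ and in $h$ separately. The maps $\Pi_C$ and $I-\Pi_C$ are nonexpansive, and $h$ is $\frac14$-Lipschitz. So $F$ is Lipschitz on the whole space with constant $2+4(1+\frac14)=7$.

**(A2).** Let $r=d_C(x)\le\rho_m$, $\bar x=\Pi_Cx$, $h=h(\bar x)$ and $s=(r-h)_+$. Let $c\in C$, and take $z$ and $S$ from Proposition 3.2 for $\bar x$ and $c$. The projection inequality gives $\langle x-\bar x,x-z\rangle\ge r^2$. Hence
$$\langle F(x)-F(\bar x),x-z\rangle\ge4sr\ge4s^2.$$
Put $\Delta=\|F(\bar x)-F(c)\|$. Since $g(x)\ge\langle F(x),x-z\rangle$, it follows that
$$g(x)-\langle F(c),x-c\rangle\ge S^2+4hS+4s^2-\Delta r.\tag{3.6}$$
If $\Delta\le4S$, the right side is at least $(S-2s)^2\ge0$.

The vectors $\varphi(\bar x)$ and $\varphi(c)$ are nonnegative, so
$$\Delta\le S+\varepsilon^2\|b(\bar x)-b(c)\|.$$
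If $b(\bar x)=b(c)=0$, then $\Delta\le S$ and we are done. Otherwise $S\ge2^{-m}\varepsilon$ by Proposition 3.1, and
$$\Delta\le S+\varepsilon^2\sqrt N=S+\varepsilon\sqrt{2m}\le\big(1+2^m\sqrt{2m}\big)S\le4^mS.$$
For $m=1$ this again gives $\Delta\le4S$. For $m\ge2$ it gives $\Delta r\le2^{-m}\varepsilon S\le S^2$. Thus the right side of (3.6) is nonnegative for every $c$, and $g(x)\ge G(x)$.

**(A4).** Let $x=(v_{w'}+35u,v_{w'})$ with $w'\in W$ and $u\in K$. Suppose $w'$ differs from $w$ in $n_\beta$ positions of block $\beta$. By (W1), $\sqrt{n_\beta}\le\varepsilon n_\beta$. Therefore
$$d_Z(x)\le\sqrt2\,\|v_{w'}-v_w\|=6\Big(\sum_\beta n_\beta4^{-\beta}\varepsilon^2\Big)^{1/2}\le6\varepsilon\sum_\beta n_\beta2^{-\beta}\varepsilon=\frac2\varepsilon\,\ell(x).$$
These points have convex hull $C$, and $d_Z$ is convex. Hence $g\ge G\ge\ell\ge\frac\varepsilon2d_Z$ on $C$. This proves both $C^*=Z$ and (A4).

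**(A3).** Suppose $d_Z(x)\le\eta:=\min\{\delta_N/5,\rho_m\}$. Then $d_Z(\bar x)\le\eta$, so the coordinates of $\bar x$ satisfy $y_j-2\delta_j\ge\delta_N-\eta\ge4\eta$. Thus $F(\bar x)=F^*$ and $h(\bar x)\ge\eta\ge d_C(x)$. By (3.3), $F(x)=F^*$, and so $g(x)=\ell(x)$. By (A2), $\ell(x)\le G(x)\le g(x)$. Hence $g+G$ equals the affine function $2\ell$ on a neighbourhood of $C^*$. □

## 4 Complexity of Finite Convergence

For the upper bound we use the extragradient iteration. Starting from any $x_0\in C$, let
$$y_i=\Pi_C\Big(x_i-\frac{F(x_i)}{2L}\Big),\qquad x_{i+1}=\Pi_C\Big(x_i-\frac{F(y_i)}{2L}\Big).$$
For $z\in C$, the two projection inequalities read
$$\tfrac1L\langle F(y_i),x_{i+1}-z\rangle\le\|x_i-z\|^2-\|x_{i+1}-z\|^2-\|x_i-x_{i+1}\|^2,$$
$$\tfrac1L\langle F(x_i),y_i-x_{i+1}\rangle\le\|x_i-x_{i+1}\|^2-\|y_i-x_{i+1}\|^2-\|x_i-y_i\|^2.$$
The Lipschitz condition gives
$$\tfrac1L\langle F(y_i)-F(x_i),y_i-x_{i+1}\rangle\le\|y_i-x_{i+1}\|^2+\tfrac14\|x_i-y_i\|^2.$$
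Adding the three inequalities yields the standard estimate
$$\tfrac1L\langle F(y_i),y_i-z\rangle+\tfrac34\|x_i-y_i\|^2\le\|x_i-z\|^2-\|x_{i+1}-z\|^2.\tag{4.1}$$

**Theorem 4.1.** *Let $\kappa\ge1$ and $\rho\in[0,\infty]$. A deterministic algorithm finds a point of $C^*$ for every problem in $\mathcal P(L,D,\alpha,\rho)$ with at most $600\,\kappa^2\ln(2+\theta)$ evaluations of $F$.*

*Proof.* The definition of $y_i$ gives $\langle F(x_i),y_i-c\rangle\le2L\langle x_i-y_i,y_i-c\rangle$ for all $c\in C$. Hence $g(y_i)\le3LD\|x_i-y_i\|$. By (2.1),
$$d_{C^*}(x_i)\le\|x_i-y_i\|+\tfrac2\alpha g(y_i)\le7\kappa\|x_i-y_i\|.$$
For $z\in C^*=C_*$, the first term of (4.1) is nonnegative. So $\|x_i-z\|$ is nonincreasing, and
$$d_{C^*}(x_{i+1})^2\le\Big(1-\frac3{196\kappa^2}\Big)d_{C^*}(x_i)^2.$$
Consequently
$$d_{C^*}(x_i)\le De^{-i/(131\kappa^2)}.\tag{4.2}$$

*Case $\theta=\kappa$.* Let $s$ be the least integer greater than $131\kappa^2\ln(2\kappa)$. By (4.2), $\|F(x_s)-F^*\|<\alpha/2$. Return a minimizer of $\langle F(x_s),\cdot\rangle$ over $C$. It lies in $C^*$ by Proposition 2.1. We have used $2s+1$ evaluations.

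*Case $\theta<\kappa$.* Then $\rho>0$. Put $r=\min\{\rho,\alpha/(4L)\}$, so that $\alpha/(Lr)=\max\{4,\theta\}$. Let
$$s=\big\lceil131\kappa^2\ln\max\{4,\theta\}\big\rceil,\qquad t=\lfloor16\kappa^2\rfloor+1.$$
By (4.2), $d_{C^*}(x_s)\le\kappa r$. The distance to the solution nearest to $x_s$ does not increase, so $\|x_{s+t}-x_s\|\le2\kappa r$. Summing (4.1) gives, for every $z\in C^*$,
$$\sum_{i=s}^{s+t-1}\langle F(y_i),y_i-z\rangle\le L\big(\|x_s-z\|^2-\|x_{s+t}-z\|^2\big)\le2LD\|x_{s+t}-x_s\|\le4\kappa^2\alpha r.$$
Let $\bar F$ be the average of $F(y_s),\dots,F(y_{s+t-1})$. Proposition 2.2 yields
$$\|\bar F-F^*\|\le4\kappa^2\alpha/t+Lr<\alpha/2.$$
Return a minimizer of $\langle\bar F,\cdot\rangle$ over $C$. It lies in $C^*$, and we have used $2(s+t)$ evaluations.

In each case the argument of the logarithm is at most $(2+\theta)^2$. The number of evaluations is therefore at most
$$524\kappa^2\ln(2+\theta)+36\kappa^2\le600\kappa^2\ln(2+\theta).\qquad\square$$

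**Remark 4.2.** If $F$ is also monotone, the familiar restart argument (compare [3]) needs only $O(\kappa)$ evaluations. Suppose $d_{C^*}(x_0)\le R$, and let $\bar y$ be the average of $y_0,\dots,y_{t-1}$. Then (2.1), monotonicity and (4.1) give $\frac\alpha2d_{C^*}(\bar y)\le\ell(\bar y)\le LR^2/t$. So $\lceil4LR/\alpha\rceil$ steps halve $R$. Starting from $R=D$, we reach $R<\alpha/(2L)$ in $O(\kappa)$ steps in total.

We turn to the lower bound.

**Proposition 4.3.** *Let $w$ be uniformly distributed on $W$. An algorithm that makes fewer than $mT$ evaluations solves the problem $(C,F_w)$ of Section 3 with probability less than $1/2$.*

*Proof.* By conditioning on its random choices, we may assume that the algorithm is deterministic. Put $M=mT$. We may also assume that it makes exactly $M-1$ queries, and we regard its output as query number $M$.

Call the first $T$ positions of each block *free*, and list the free positions as $j_1<\dots<j_M$. The first $t$ free symbols determine $w_j$ for all $j\le j_t$. By (W2), given the first $t-1$ free symbols, each individual $w_j$ with $j\ge j_t$ is uniform on $\mathbb F_q$.

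Let $\Phi_t(x)$ be the vector computed from (3.2) and (3.3) after setting $h=0$ and $a_j=\delta_j$ for all $j\ge j_t$. In this computation, $b_j=1$ for $j\ge j_t$ and $f_j=0$ for $j>j_t$. Hence $\Phi_t(x)$ depends on $w$ only through its first $t$ free symbols. Moreover, $\Phi_t(x)=F_w(x)$ unless the point $(y,p)=\Pi_Cx$ satisfies
$$y_{j,w_j}>\delta_j\quad\text{for some }j\ge j_t.\tag{4.3}$$

Run the algorithm with its $t$-th query answered by $\Phi_t$, and let $x^1,\dots,x^M$ be the resulting queries. Then $x^t$ depends only on the first $t-1$ free symbols. Write $(y,p)=\Pi_Cx^t$. Since $\|y\|\le76$, at most $1444T^2$ coordinates of $y$ exceed $2\varepsilon^2$. As $\delta_j\ge2\varepsilon^2$, a union bound shows that $x^t$ satisfies (4.3) with probability at most $1444T^2/q$. The probability that this happens for some $t\le M$ is at most
$$1444\,mT^3/q<1/2.$$

If it happens for no $t$, the modified run coincides with the true run. The output $x^M$ then lies outside $C^*=Z$, because every point of $Z$ satisfies (4.3) with $t=M$. □

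**Theorem 4.4.** *Let $\kappa\ge2240$ and $\rho\in[0,\infty]$. There are a polytope in dimension $O(\kappa^8\ln^2\kappa)$ and finitely many problems in $\mathcal P(L,D,\alpha,\rho)$ on this polytope with the following property. Every randomized algorithm that makes at most*
$$10^{-8}\,\kappa^2\ln(2+\theta)$$
*evaluations returns a solution with probability less than $1/2$ on at least one of them.*

*Proof.* Let $k=\lfloor\log_2(\kappa/1120)\rfloor\ge1$. Then $\varepsilon\ge1120/\kappa$ and $T>(\kappa/2240)^2$. Let $m$ be the largest integer in $[1,k]$ with $8^m\le\theta$, or $m=1$ if there is none. Either $\theta<8^{m+1}$, or $m=k$ and $\theta\le\kappa<2240\cdot2^m$. In both cases $\ln(2+\theta)\le9m$, so
$$mT>10^{-8}\kappa^2\ln(2+\theta).$$

Put $\lambda=D/160$, and rescale the problems of Section 3 to
$$\widetilde C=\lambda C,\qquad\widetilde F_w(x)=\frac{L\lambda}{7}F_w(x/\lambda).$$
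Each new gap function at $x$ is $L\lambda^2/7$ times the old one at $x/\lambda$. By Proposition 3.3, conditions (A1) and (A3) hold, and (A4) holds with constant $LD\varepsilon/1120\ge\alpha$.

If $m=1$, then $g\ge G$ everywhere. If $m\ge2$, then $8^m\le\alpha/(L\rho)$, and $g\ge G$ holds within distance
$$\lambda8^{-m}\varepsilon\ge8^{-m}\alpha/L\ge\rho$$
of $\widetilde C$. So all the rescaled problems belong to $\mathcal P(L,D,\alpha,\rho)$.

Their dimension is $2Nq\le24000m^2T^4=O(\kappa^8\ln^2\kappa)$. Proposition 4.3 and averaging over $w$ complete the proof. □

**Remark 4.5.** Take $\rho=\infty$. Generating a sequence $\{x_i\}$ and then minimizing $\langle F(x_i),\cdot\rangle$ over $C$ is an algorithm in our sense. However the sequence is generated, the stopping rule of [12, Theorem 4.7] therefore needs $\Omega(\kappa^2)$ evaluations in the worst case. Stronger smoothness of the gap functions at $C^*$ cannot help, since in Section 3 they coincide with one affine function near $C^*$.

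## 5 Conclusion

For problems satisfying (A1), (A3) and (A4), with large $\kappa$ and unrestricted dimension, an exact solution has the following cost.

| Additional assumption | Evaluations of $F$ |
|---|---|
| $F$ is monotone | $O(\kappa)$ |
| $g\ge G$ on $\mathbb R^n$ | $\Theta(\kappa^2)$ |
| $g\ge G$ within distance $\rho$ of $C$ | $\Theta\big(\kappa^2\ln(2+\min\{\kappa,\alpha/(L\rho)\})\big)$ |
| $g\ge G$ on $C$ | $\Theta(\kappa^2\ln\kappa)$ |

The hypothesis of Liu and Wu thus preserves finite convergence, but costs at least a factor of order $\kappa$ compared with monotonicity. It can be restricted to a neighbourhood of $C$ of width proportional to $\alpha/L$ without changing the order of the cost, and to no asymptotically thinner one. Our hard problems have nonunique solutions. We have not determined whether the same lower bounds hold for unique solutions or for gradient mappings.
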